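# Normal Equations of Persistence Diagrams: A Sharp Series Test for Bottleneck Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonzero additive representation of persistence diagrams (PDs) cannot be Lipschitz for the bottleneck distance uniformly in the number of points. The persistence B-spline grid replaces addition by least-squares fitting, but the normal equations of a fit are themselves sums over the points. We ask how much stability nonlinear processing of such sums can gain.

Consider one map, defined on finite PDs of all sizes in a bounded region, that is determined exactly by a bounded number of sums of continuous functions of single points. The functions may change with the number of points, and the processing is arbitrary. For positive nondecreasing $L$, we prove that a nonconstant map of this kind can have bottleneck Lipschitz constant $O(L(k))$ on PDs with at most $k$ points if and only if $\sum_k 1/(kL(k))<\infty$. Thus $\log k\log\log k$ is impossible, while $\log k\,(\log\log k)^{1+\varepsilon}$ is attained by a weighted B-spline iteration with a fixed number of steps. For piecewise polynomial functions of degree $q$, the optimal order for the $p$-Wasserstein distance, $p\ge q$, is $k^{1/q-1/p}$.

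## 1. Introduction

Persistent homology summarizes data by a *persistence diagram* (PD), and most learning methods need this summary as a vector of fixed length. Small perturbations of the data move the PD only slightly in the bottleneck distance (Cohen-Steiner et al., 2007), but they may create any number of points near the diagonal. A stability bound for the vector is therefore informative only if its dependence on the number of points is known.

The *persistence B-spline grid* (PB) of Anonymous (n.d.) fits a bicubic spline to "eminence" values placed on the points of a PD. The fit is computed by least-squares progressive-iterative approximation (LSPIA) (Deng & Lin, 2014). Its stated purpose is to obtain bottleneck stability by avoiding the additivity of kernel methods. The fitted surface is indeed not additive. However, when the eminence depends only on the point, the surface is computed from normal equations that are additive. This raises the question we answer: *how stable can anything computed from such equations be?*

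**Related Work.** Reininghaus et al. (2015) proved that a nontrivial additive kernel is not Lipschitz for the $p$-Wasserstein distance $W_p$ when $p>1$. Linear representations and their weights were studied further by Divol & Polonik (2018) and Skraba & Turner (2020). Bagchi et al. (2026, Proposition 3.5) show that additivity forces a constant of order $k^{1-1/p}$ on PDs with $k$ points.

These lower bounds fail after nonlinear processing. Taking $p$-th roots of sums of $p$-th powers gives $W_p$-stability for all $k$ (Bagchi et al., 2026, Theorem H.5), and we borrow this device for our polynomial examples. Landscapes (Bubenik, 2015) achieve bottleneck stability by sorting. For PB itself, a longer treatment by Dong et al. (2019) states stability for $W_1$ only.

Functions of sums are known in machine learning as Deep Sets (Zaheer et al., 2017). Wagstaff et al. (2019) showed that the maximum of $k$ numbers needs $k$ continuous features, and Syed et al. (2026) gave lower bounds for universal approximation in higher dimensions. These results exhibit particular hard functions.

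The closest result we know is due to Bueno & Hylton (2021). On sets of unbounded size, only constants can be uniformly approximated both by max-pooling networks and by mean-pooling networks. Nikolentzos & Skianis (2026) computed Lipschitz constants of standard pooling operations. We know of no earlier lower bound that covers every nonconstant readout of arbitrary continuous sums, and none that identifies the optimal growth in $k$.

**Our Contribution.** Call a map on PDs *pooled* if it is determined by boundedly many sums of continuous functions of single points. The functions may be redesigned for each size, and the readout need not be continuous. For maps defined on finite PDs of all sizes in a bounded region, we prove the following.

- A nonconstant pooled map with bottleneck constant $O(L(k))$, where $L$ is positive and nondecreasing, exists exactly when $\sum 1/(kL(k))$ converges.
- Every such rate is attained by a weighted LSPIA with a Lipschitz eminence, a fixed grid and a fixed number of iterations.
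- *Every* nonconstant map that is uniformly continuous for the bottleneck distance needs a number of summed continuous features tending to infinity with $k$.
- The unweighted bicubic normal equations, with persistence as the fitted value, have a nonconstant $W_p$-Lipschitz readout with a constant independent of $k$ exactly when $p\le6$. Their best bottleneck constant has order $k^{1/6}$.

## 2. Background

We use normalized birth-persistence coordinates $x=(s,t)\in X=[0,1]^2$. The diagonal is $\Delta=\{t=0\}$. A PD is a finite multiset in $X\setminus\Delta$. Let $\mathcal D$ be the set of all PDs and $\mathcal D_k$ the set of those with at most $k$ points.

We write $+$ for multiset union and $j\cdot x$ for $j$ copies of $x$. A tuple in $X^k$ represents the PD obtained by discarding its entries on $\Delta$. For a function $\varphi$ and a PD or tuple $E$, put
$$\varphi[E]=\sum_{x\in E}\varphi(x).$$

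**Definition 2.1** A matching pairs some points of $D$ with points of $D'$. A pair costs $\|x-x'\|_\infty$, and an unpaired point $(s,t)$ costs $t$. The distance $W_p(D,D')$ is the least $\ell^p$ norm of the costs. The case $p=\infty$ is the bottleneck distance.

Using birth-death coordinates instead changes these distances by bounded factors only.

**Definition 2.2** For a map $V$ from $\mathcal D$ to any metric space, put
$$\Lambda_p(V,k)=\sup_{D\ne D'\in\mathcal D_k}\frac{\operatorname{dist}(V(D),V(D'))}{W_p(D,D')}\in[0,\infty].$$
We call $V$ *continuous at each size* if it is continuous as a function on $X^k$ for every $k$.

The quantity $\Lambda_p(V,k)$ is nondecreasing in $k$. If it is always finite, then $V$ is continuous at each size.

## 3. Method and Algorithm

### 3.1. Normal Equations as Pooled Features

Let $B_1,\dots,B_h$ be the clamped uniform cubic B-splines on $[0,1]$. Let $\beta(s,t)\in\mathbb R^{h^2}$ have entries $B_i(s)B_j(t)$. These entries are nonnegative and sum to one. Given a continuous eminence $z:X\to\mathbb R$ and a continuous weight $w\ge0$, the control points $P$ of a least-squares fit satisfy $GP=b$, where
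$$G=\sum_{x\in D}w(t)\,\beta(x)\beta(x)^T,\qquad b=\sum_{x\in D}w(t)\,z(x)\beta(x).\tag{1}$$
The original PB has $w=1$.

Let $\mathcal C_\infty$ denote the continuous maps from compact intervals to Euclidean spaces. For an integer $q\ge1$, let $\mathcal C_q\subset\mathcal C_\infty$ consist of the maps with finitely many polynomial pieces of degree at most $q$.

**Definition 3.1 (Pooled Map)** A map $V$ on $\mathcal D$ is *pooled* if there are an integer $m\ge1$, an infinite set $\mathcal K\subset\mathbb N$, and continuous maps $\varphi_k:X\to\mathbb R^m$ for $k\in\mathcal K$, such that
$$|D|=|D'|=k,\quad \varphi_k[D]=\varphi_k[D']\quad\Longrightarrow\quad V(D)=V(D').$$
It is pooled *of degree $q$* if the $\varphi_k$ can be chosen with $\varphi_k(s,\cdot)\in\mathcal C_q$ for all $s$. Every pooled map has degree $\infty$.

Any function of $(|D|,G,b)$ is pooled. This covers the pseudo-inverse, ridge regression, and LSPIA with any step size or stopping rule computed from these data. The knots, weights and eminence may depend on $|D|$, provided that $h$ stays bounded. Arbitrary functions of a persistence image (Adams et al., 2017) are pooled too.

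Eminence values that count neighbouring points are not functions of a single point. We treat those of the original PB separately in Section 5.1.

### 3.2. Algorithm and Weighted LSPIA

Let $w:[0,1]\to[0,1]$ be Lipschitz, with $w(0)=0$ and $w>0$ elsewhere.

**Algorithm 1** Weighted LSPIA

```
Input: a PD D, grid size h, number of iterations N ≥ 1, eminence z, weight w
Form G and b by (1); set T = 1 + Σ w(t) and P = 0
repeat N times:
    P = P + (b − G P) / T
Output: the vector P_N(D) = P
```

The eigenvalues of $G/T$ lie in $[0,1)$, and $b$ lies in the range of $G$. Hence $P_N$ converges to the minimum-norm solution of $GP=b$. If the data can be interpolated, this limit is the same as in the unweighted fit. The map $P_N$ is pooled, because $T-1$ is the sum of the entries of $G$. We measure its values in the Euclidean norm.

## 4. Stability

The lower bound comes from moving many points a short distance. If $V$ is too stable, some such move changes a feature sum by a fixed amount and barely changes $V$. That feature can then be discarded, and the argument repeats.

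Since the readout is arbitrary, sums must be matched exactly. The first lemma does this with a bounded number of auxiliary points. It is a quantitative version, for curves, of the fact that sums of non-flat continua have interior points (Banakh et al., 2019).

**Lemma 4.1** Let $J$ be a compact interval with left endpoint $u_0$, and let $\chi:J\to\mathbb R^d$ be continuous. Let $U$ be the span of the vectors $\chi(u)-\chi(u_0)$. For an integer $\rho\ge1$, put $r(d,\rho)=2d(\rho+d+1)$. There is a norm on $U$ with $\|\chi(u)-\chi(u_0)\|\le1$ on $J$, and there are tuples $Q(y)\in J^{r(d,\rho)}$ satisfying
$$\chi[Q(y)]=\chi[Q(0)]+y\qquad(y\in U,\ \|y\|\le\rho).$$

We identify a vertical segment $\{(s,a+u):0\le u\le\eta\}\subset X$ with $[0,\eta]$.

**Definition 4.1** The map $V$ has *free moves of degree $q$* if the following holds on every vertical segment. For each nonzero $\chi\in\mathcal C_q$ on $[0,\eta]$ with $\chi(0)=0$, there are integers $k_i\to\infty$, points $u_i,u_i'\in[0,\eta]$ and a vector $v\neq0$ such that
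$$k_i\chi(u_i)\to v,\qquad k_i\chi(u_i')\to0,$$
and, for every fixed $D$,
$$\max_{0\le j\le k_i}\operatorname{dist}\big(V(D+j\cdot u_i),V(D+j\cdot u_i')\big)\to0.$$

Below, $L:\mathbb N\to(0,\infty)$ is nondecreasing. A *modulus* is a nondecreasing $\omega:[0,\infty)\to[0,\infty]$ with $\omega(0+)=0$. We consider the bound
$$\operatorname{dist}(V(D),V(D'))\le\omega\big(L(k)\,W_\infty(D,D')\big)\quad\text{for all }k\text{ and }D,D'\in\mathcal D_k.\tag{2}$$

**Lemma 4.2**

(i) If (2) holds for a modulus $\omega$ and $\sum_k1/(kL(k))=\infty$, then $V$ has free moves of degree $\infty$.

(ii) If $q<\infty$ and $\liminf_k k^{1/p-1/q}\Lambda_p(V,k)=0$, then $V$ has free moves of degree $q$.

In both cases $V$ is continuous at each size.

**Lemma 4.3** Let $1\le q\le\infty$. If $V$ is continuous at each size, is pooled of degree $q$, and has free moves of degree $q$, then $V$ is constant.

The next lemma supplies the upper bounds.

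**Lemma 4.4** Suppose that $z$ is Lipschitz and $|w'|\le\Gamma\,(w+1/k)$ almost everywhere. Then
$$\Lambda_\infty(P_N,k)\le C_{h,z}\,N^2(1+\Gamma).$$

**Theorem 4.1 (Series Test)** Let $L$ be positive and nondecreasing.

(a) If $\sum_k1/(kL(k))=\infty$, every pooled map on $\mathcal D$ that satisfies (2) for some modulus is constant.

(b) If $\sum_k1/(kL(k))<\infty$, there is a weight $w$, depending only on $L$, such that for all $h$, $N$ and Lipschitz $z$,
$$\Lambda_\infty(P_N,k)\le C_{h,z,L}\,N^2L(k)\qquad\text{for all }k.$$
The pooled map $P_N$ is nonconstant unless $z\equiv0$.

**Corollary 4.1** Let $V$ be nonconstant on $\mathcal D$.

(a) If $V$ is pooled, then $\Lambda_\infty(V,k)/\log k\to\infty$.

(b) If $V$ is uniformly continuous for $W_\infty$, then the least number of continuous features whose sums determine $V$ on PDs with exactly $k$ points tends to infinity.

For splines, the degree imposes a stronger restriction.

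**Theorem 4.2 (Degree)** Let $q<\infty$ and $q\le p\le\infty$. Every nonconstant pooled map of degree $q$ on $\mathcal D$ satisfies
$$\Lambda_p(V,k)\ge c\,k^{1/q-1/p}$$
for some $c>0$ and all large $k$. This order is attained.

For functions of $(|D|,G,b)$ with $w=1$ and $z=t$, the optimal order is $k^{1/6-1/p}$ when $p\ge6$, and $1$ when $p\le6$.

All proofs are given in the supplementary material after the references.

## 5. Examples

The examples are calculations. We make no claim about classification accuracy.

### 5.1. The Original Iteration

Theorem 4.1 of Anonymous (n.d.) displays a constant that does not involve the number of points. No such constant exists when points may be matched to the diagonal.

That iteration uses $w=1$, eminences $0<z_l\le Mt_l$ for a fixed cap $M$, and the step $2/C$, where $C$ is the largest entry of $\beta[D]$. The row sums of $G$ are the entries of $\beta[D]$, so $\|I-2G/C\|_2\le1$. Also $C\ge|D|/h^2$. The output after $N$ steps therefore has norm at most
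$$2Nh^2M\,|D|^{-1}\sum_l t_l.$$

Choose $x=(s,t)\notin\Delta$ so that the nonzero entries of $\beta=\beta(x)$ are not all equal. The output for $\{x\}$ is
$$\big(1-(1-\lambda)^N\big)\,z\beta/\|\beta\|_2^2,\qquad \lambda=2\|\beta\|_2^2/\|\beta\|_\infty\in(0,2),$$
which is nonzero. The PDs $x+n\cdot(s,n^{-2})$ converge to $\{x\}$ in every $W_p$, but their outputs tend to zero.

This example alone might suggest that a better weight or step size would give a bounded constant. Theorem 4.1 shows that no pooled repair does so for the bottleneck distance.

### 5.2. Choice of the Weight

A simple choice is $w(t)=e^{1-1/t}$. With $\lambda=1/t$ we have $w'=\lambda^2e^{1-\lambda}$, which decreases in $\lambda$ for $\lambda\ge2$. Splitting at $\lambda=2+\ln k$ gives
$$w'\le(2+\ln k)^2(w+1/k).$$
Lemma 4.4 then yields a constant $O(\log^2k)$. Table 1 lists the optimal rates.

| Nonconstant maps on PDs | Optimal bottleneck constant |
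|---|---|
| Additive maps (known) | order $k$ |
| Functions of the bicubic normal equations, $w=1$, $z=t$ | order $k^{1/6}$ |
| Pooled maps of degree $q<\infty$ | order $k^{1/q}$ |
| All pooled maps | $O(L(k))$ possible iff $\sum1/(kL(k))<\infty$ |

*Table 1.* Dependence on the number $k$ of points.

### 5.3. A Fixed Size Limit

The lower bounds concern one map on PDs of all sizes. Suppose instead that only PDs with at most $K\ge2$ points will occur. Then $(\sum t_l^\gamma)^{1/\gamma}$ with $\gamma=\ln(2K)$ has bottleneck constant at most $e$ on $\mathcal D_K$. These maps disagree for different $K$. By Theorem 4.1, no nonconstant family with bounded constants and boundedly many continuous features can be consistent across all $K$.

## 6. Conclusion

Nonlinear processing of boundedly many continuous sums lowers the best bottleneck constant from order $k$ to slightly more than $\log k$. The series $\sum1/(kL(k))$ marks the exact boundary, and a weighted B-spline iteration attains every admissible rate. The proofs apply unchanged to $H_0$ diagrams, which lie on one vertical line. We have not determined how slowly the number of features in Corollary 4.1(b) can grow, or whether the series test persists for sums over pairs of points.

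## References

Adams, H., et al. Persistence images: A stable vector representation of persistent homology. *JMLR*, 18, 2017.

Anonymous. Persistence B-spline grids: A stable vector representation of persistence diagrams based on LSPIA. Manuscript submitted to ICML, n.d.

Bagchi, P., Majhi, S., Mitra, A., Shiu, G., and Virk, Ž. TEMPLE: Coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference. arXiv:2612.06154, 2026.

Banakh, T., Jabłońska, E., and Jabłoński, W. The continuity of additive and convex functions which are upper bounded on non-flat continua in $\mathbb R^n$. *Topological Methods in Nonlinear Analysis*, 54, 2019.

Bubenik, P. Statistical topological data analysis using persistence landscapes. *JMLR*, 16:77–102, 2015.

Bueno, C. and Hylton, A. On the representation power of set pooling networks. In *NeurIPS*, 2021.

Cohen-Steiner, D., Edelsbrunner, H., and Harer, J. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37:103–120, 2007.

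Deng, C. and Lin, H. Progressive and iterative approximation for least squares B-spline curve and surface fitting. *Computer-Aided Design*, 47:32–44, 2014.

Divol, V. and Polonik, W. On the choice of weight functions for linear representations of persistence diagrams. arXiv:1807.03678, 2018.

Dong, Z., Lin, H., and Zhou, C. Persistence B-spline grids: Stable vector representation of persistence diagrams based on data fitting. arXiv:1909.08417, 2019 (revised version).

Nikolentzos, G. and Skianis, K. On the Lipschitz continuity of set aggregation functions and neural networks for sets. In *ICLR*, 2026.

Reininghaus, J., Huber, S., Bauer, U., and Kwitt, R. A stable multi-scale kernel for topological machine learning. In *CVPR*, pp. 4741–4748, 2015.

Skraba, P. and Turner, K. Wasserstein stability for persistence diagrams. arXiv:2006.16824, 2020.

Syed, A., Nambiar, A., and Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

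Wagstaff, E., Fuchs, F. B., Engelcke, M., Posner, I., and Osborne, M. On the limitations of representing functions on sets. In *ICML*, pp. 6487–6494, 2019.

Zaheer, M., et al. Deep Sets. In *NeurIPS*, 2017.

## Supplementary Material

### A. Proof of Lemma 4.1

Subtracting a constant, assume $\chi(u_0)=0$. Let $e=\dim U$. The case $e=0$ is trivial.

As in Auerbach's lemma, choose $u_1,\dots,u_e\in J$ to maximize $|\det(\chi(u_1),\dots,\chi(u_e))|$ in $U$. Use these vectors as a basis, with the maximum norm. Cramer's rule gives $\|\chi(u)\|\le1$ on $J$.

Put $H=2(\rho+e+1)$. For $\tau\in[0,H]^e$, let $A(\tau)$ be the tuple with entries
$$u_0+(u_j-u_0)\min\{1,(\tau_j-i)_+\},\qquad 1\le j\le e,\quad 0\le i<H,$$
padded with copies of $u_0$ to length $r(d,\rho)$. For each $j$, the first $\lfloor\tau_j\rfloor$ entries equal $u_j$, and at most one other entry differs from $u_0$. So the continuous map $g(\tau)=\chi[A(\tau)]-\tau$ satisfies $\|g\|\le e+1$.

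Let $c$ be the centre of the cube. For $\|y\|\le\rho$, the map $\tau\mapsto c+y-g(\tau)$ sends the cube into itself. Brouwer's theorem gives a fixed point $\tau$, and then $\chi[A(\tau)]=c+y$. Set $Q(y)=A(\tau)$. ∎

### B. Proof of Lemma 4.2

**(i)** Continuity at each size follows from (2). Cauchy condensation gives $\sum_j1/L(2^{j+1})=\infty$.

For large $j$, let $\sigma_j$ be the least $u$ with $\|\chi(u)\|_2=2^{-j}$. The sequence $\sigma_j$ decreases, so for each fixed $i\ge1$,
$$\sum_j(\sigma_j-\sigma_{j+i})\le i\eta.$$
Comparing the two series, we find $j\ge i$ with
$$L(2^{j+1})(\sigma_j-\sigma_{j+i})\le1/i.$$

Set $k_i=2^j$, $u_i=\sigma_j$ and $u_i'=\sigma_{j+i}$. Then $\|k_i\chi(u_i)\|_2=1$ and $\|k_i\chi(u_i')\|_2=2^{-i}$. Once $k_i\ge|D|$, the PDs compared in Definition 4.1 lie in $\mathcal D_{2k_i}$, so their values differ by at most $\omega(1/i)$. Finally, pass to a subsequence along which $k_i\chi(u_i)$ converges.

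**(ii)** The hypothesis and monotonicity make every $\Lambda_p(V,k)$ finite, which gives continuity. Choose $K_i\to\infty$ with $K_i^{1/p-1/q}\Lambda_p(V,K_i)\to0$, and put $k_i=\lfloor K_i/2\rfloor$.

Let $[0,\sigma]$ be the largest initial interval on which $\chi$ vanishes. Then $\sigma<\eta$, and as $\tau\downarrow0$,
$$\chi(\sigma+\tau)=\tau^ev+O(\tau^{e+1})$$
for some $v\ne0$ and $1\le e\le q$. For large $i$, take $u_i=\sigma+k_i^{-1/e}$ and $u_i'=\sigma$. Once $k_i\ge|D|$, the values compared in Definition 4.1 differ by at most $\Lambda_p(V,K_i)\,k_i^{1/p-1/q}$, which tends to zero. ∎

### C. Proof of Lemma 4.3

Call $x\in X$ *invisible* if $V(D+x)=V(D)$ for all $D$. Invisible points form a closed set containing $\Delta$. We prove:

> If $(s,a)$ is invisible and $a<1$, then $(s,a+u)$ is invisible for all $u$ in some interval $[0,\delta]$ with $\delta>0$.

It follows that every point of each vertical line is invisible, so $V(D)=V(\varnothing)$ for all $D$.

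**Notation.** Identify $u\in[0,1-a]$ with $(s,a+u)$. For tuples $A,A'$, write $A\approx_nA'$ if
$$V(D+A)=V(D+A')\quad\text{for all }D\in\mathcal D_n.$$
Write $A\approx A'$ if this holds for all $n$. These equivalence relations have three properties:

- Entries equal to $0$ can be added or removed.
- $A\approx_{n+|C|}A'$ implies $A+C\approx_nA'+C$.
- By continuity at each size, $\approx_n$ is preserved under limits of tuples of fixed lengths.

For $k\in\mathcal K$, put $f_k(u)=\varphi_k(s,a+u)-\varphi_k(s,a)$. Then
$$E,E'\in(0,1-a]^\ell,\quad f_k[E]=f_k[E'],\quad k\ge n+\ell\quad\Longrightarrow\quad E\approx_nE'.\tag{3}$$
To see this, fill up $D+E$ and $D+E'$ to exactly $k$ points with copies of the point $(s,\tau)\in X$. Apply Definition 3.1 and let $\tau\downarrow0$.

Let $U_k(\eta)$ be the span of $f_k([0,\eta])$. As $\eta'\downarrow0$, the span of the differences of $f_k$ on $[\eta',\eta]$ increases and stabilizes. By continuity of $f_k$, its final value is $U_k(\eta)$. Put $r_0=r(m,1)$. For some $\eta'>0$, Lemma 4.1 therefore gives tuples
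$$Q_{k,\eta}(y)\in[\eta',\eta]^{r_0},\qquad f_k[Q_{k,\eta}(y)]=f_k[Q_{k,\eta}(0)]+y,\tag{4}$$
for all sufficiently small $y\in U_k(\eta)$.

We prove the following statement for $d=m,m-1,\dots,0$.

> **Statement $\mathsf S(d)$.** For every $\ell\ge1$ there is an $r$ with this property. For all $\eta\in(0,1-a]$ and all $n$, there are $R\in[0,\eta]^r$ and a map $\psi:[0,\eta]\to\mathbb R^d$ in $\mathcal C_q$, with $\psi(0)=0$, such that
> $$E,E'\in[0,\eta]^\ell,\quad\psi[E]=\psi[E']\quad\Longrightarrow\quad R+E\approx_nR+E'.$$

The length $r$ does not depend on $\eta$ or $n$. Padding with zeros extends the implication to any two tuples of lengths at most $\ell$. It also lets us use a tuple $R$ shorter than $r$.

**Step 1: $\mathsf S(m)$ holds.** Choose $k\in\mathcal K$ with $k\ge n+\ell+r_0$. Take $\psi=f_k$ on $[0,\eta]$ and $R=Q_{k,\eta}(0)$.

Suppose $\psi[E]=\psi[E']$. Replace the zero entries by a small $\tau>0$, obtaining $E_\tau$ and $E'_\tau$. The vector $y_\tau=\psi[E_\tau]-\psi[E'_\tau]$ lies in $U_k(\eta)$ and tends to zero. By (3) and (4),
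$$R+E_\tau\approx_nQ_{k,\eta}(y_\tau)+E'_\tau.$$
Along some sequence $\tau\downarrow0$, the tuples $Q_{k,\eta}(y_\tau)$ converge to a tuple $R^*\in[\eta',\eta]^{r_0}$ with $\psi[R^*]=\psi[R]$. Thus $R+E\approx_nR^*+E'$. By (3), $R^*\approx_{n+\ell}R$. Hence $R+E\approx_nR+E'$.

**Step 2: $\mathsf S(d)$ implies $\mathsf S(d-1)$ for $d\ge1$.** Given $\ell$, put
$$r_1=r(2d,\ell+1),\qquad \ell'=\ell+r_1.$$
Let $r$ be the length that $\mathsf S(d)$ supplies for $\ell'$. We prove $\mathsf S(d-1)$ for $\ell$ with length $2r+r_1$.

Fix $\eta$. For each $n$, take a pair $(R_n,\psi_n)$ from $\mathsf S(d)$. Let $\Psi_n$ be the space of functions spanned by the coordinates of $\psi_n$.

*Case 1: no space occurs infinitely often among the $\Psi_n$.* Given $n$, choose $i,j\ge n+r$ with $\Psi_i\ne\Psi_j$. Their intersection has dimension at most $d-1$. Let the coordinates of $\psi:[0,\eta]\to\mathbb R^{d-1}$ span it.

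Put $\chi=(\psi_i,\psi_j)$, and let $U$ be the span of its image. Let $Y_i,Y_j\subset U$ be the kernels of the projections onto the two blocks. Composition with $\chi$ identifies $U^*$ with $\Psi_i+\Psi_j$. Under this identification, the annihilators of $Y_i$ and $Y_j$ are $\Psi_i$ and $\Psi_j$. Consequently,
$$\psi[E]=\psi[E']\iff\chi[E']-\chi[E]\in Y_i+Y_j.\tag{5}$$

Put $S=R_i+R_j$. For tuples $A,A'$ in $[0,\eta]$ of lengths at most $\ell'$, the choice of $i,j$ gives
$$\chi[A']-\chi[A]\in Y_i\cup Y_j\quad\Longrightarrow\quad S+A\approx_nS+A'.\tag{6}$$

Take the norm and the tuples $Q$ of Lemma 4.1 for $\chi$, with $\rho=\ell+1$. Let $E,E'\in[0,\eta]^\ell$ satisfy $\psi[E]=\psi[E']$. The vectors $y=\chi[E]$ and $y'=\chi[E']$ have norm at most $\ell$. By (5), $y'-y=\kappa_i+\kappa_j$ with $\kappa_i\in Y_i$ and $\kappa_j\in Y_j$.

Choose an integer $\nu>\|\kappa_i\|$. Alternating the steps $\kappa_i/\nu$ and $\kappa_j/\nu$ leads from $y$ to $y'$ inside the ball of radius $\ell+1$. Applying (6) at each step and at both ends gives
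$$S+Q(0)+E\approx_nS+Q(y)\approx_nS+Q(y')\approx_nS+Q(0)+E'.$$
So $R=S+Q(0)$ and $\psi$ have the required property.

*Case 2: one space occurs infinitely often.* Let $\chi$ be one of the corresponding maps $\psi_n$. All these maps define the same relation of having equal sums. Along a subsequence of the corresponding indices, $R_n$ converges to some $S\in[0,\eta]^r$. Passing to the limit, for tuples in $[0,\eta]$ of lengths at most $\ell'$ we obtain
$$\chi[A]=\chi[A']\quad\Longrightarrow\quad S+A\approx S+A'.\tag{7}$$
If $\chi\equiv0$, take $R=S$ and $\psi=0$.

Otherwise, take $U$, its norm and $Q$ from Lemma 4.1 with $\rho=\ell+1$. Let $\mathbb B\subset U$ be the closed ball of radius $\ell+1$. Take $v,k_i,u_i,u_i'$ from Definition 4.1, and note that $v\in U$.

By (7), $S+Q(y)+u\approx S+Q(y+\chi(u))$ whenever both arguments of $Q$ lie in $\mathbb B$. The relation $\approx$ is preserved by adding points, and $\mathbb B$ is convex. Induction on $j$ therefore gives
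$$S+Q(y)+j\cdot u\approx S+Q(y+j\chi(u))\qquad\text{if }y,\ y+j\chi(u)\in\mathbb B.\tag{8}$$

Fix $D$ and define $F(y)=V(D+S+Q(y))$ on $\mathbb B$. This function is continuous. Indeed, if $y_i\to y$, every subsequence of $Q(y_i)$ has a further subsequence converging to a tuple with the same $\chi$-sum as $Q(y)$. By (7), the values of $F$ along it tend to $F(y)$.

Suppose that $0\le\alpha\le1$ and that $y$ and $y+\alpha v$ have norm at most $\ell$. Put $j_i=\lfloor\alpha k_i\rfloor$. Then
$$y+j_i\chi(u_i)\to y+\alpha v,\qquad y+j_i\chi(u_i')\to y,$$
and both sequences eventually lie in $\mathbb B$. By (8) and Definition 4.1,
$$
\begin{aligned}
F(y+\alpha v)&=\lim_iV(D+S+Q(y)+j_i\cdot u_i)\\
&=\lim_iV(D+S+Q(y)+j_i\cdot u_i')=F(y).
\end{aligned}
$$
So, within the ball of radius $\ell$, the function $F$ is constant along lines parallel to $v$.

Let $\psi$ be $\chi$ followed by a linear map $\mathbb R^d\to\mathbb R^{d-1}$ with kernel $\mathbb Rv$. Put $R=S+Q(0)$. For $E\in[0,\eta]^\ell$, (7) gives $V(D+R+E)=F(\chi[E])$, and this depends on $E$ only through $\psi[E]$. Neither $R$ nor $\psi$ depends on $D$. This completes Step 2.

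**Step 3: conclusion.** The integer $\limsup_{k\in\mathcal K}\dim U_k(\eta)$ is nondecreasing in $\eta$. Choose $\delta>0$ so that it is constant on $(0,\delta]$. Then, for each $\eta\in(0,\delta]$,
$$U_k(\eta)=U_k(\delta)\quad\text{for infinitely many }k\in\mathcal K.\tag{9}$$

Let $r$ be the length that $\mathsf S(0)$ supplies for $\ell=r_0$. Fix $D$ and $\eta\in(0,\delta]$. There is $R\in[0,\eta]^r$ with
$$R+E\approx_{|D|+1}R\qquad\text{for all }E\in[0,\eta]^{r_0}.\tag{10}$$
Choose $k\ge|D|+r+r_0+1$ satisfying (9).

If $u,u'\in(0,\delta]$ are sufficiently close, then $y=f_k(u)-f_k(u')$ is a small element of $U_k(\eta)$. Using (10), then (3) and (4), and then (10) again, we get
$$
\begin{aligned}
V(D+u+R)&=V(D+u+R+Q_{k,\eta}(0))\\
&=V(D+u'+R+Q_{k,\eta}(y))\\
&=V(D+u'+R).
\end{aligned}
$$
Thus $u\mapsto V(D+u+R)$ is locally constant on $(0,\delta]$, and hence constant. By continuity at $0$, it equals $V(D+R)$.

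Now let $\eta\downarrow0$. The length of $R$ is fixed, and its entries tend to the invisible point $0$. Therefore $V(D+u)=V(D)$ for all $u\in[0,\delta]$. Since $\delta$ does not depend on $D$, these points are invisible. ∎

### D. Proof of Lemma 4.4

Let $D,D'\in\mathcal D_k$ and $\varepsilon=W_\infty(D,D')$. An optimal matching represents them by tuples in $X^{2k}$ whose corresponding entries are at distance at most $\varepsilon$. Move the entries $x_l=(s_l,t_l)$ linearly from one tuple to the other in unit time. At almost every time $\theta$,
$$\sum_{l=1}^{2k}\Big|\frac{d}{d\theta}w(t_l)\Big|\le\varepsilon\Gamma\Big(\sum_lw(t_l)+2\Big)\le2\varepsilon\Gamma T.$$
For a Lipschitz vector- or matrix-valued function $f$, the quotient rule then gives
$$\Big\|\frac{d}{d\theta}\,\frac{\sum_lw(t_l)f(x_l)}{T}\Big\|\le\varepsilon\big(\operatorname{Lip}f+4\Gamma\|f\|_\infty\big).$$
Apply this to $f=\beta\beta^T$ and $f=z\beta$. It shows that $\hat G=G/T$ and $\hat b=b/T$ change by at most $C_{h,z}(1+\Gamma)\varepsilon$.

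We have $P_N=\sum_{i<N}(I-\hat G)^i\hat b$, with $\|I-\hat G\|_2\le1$ and $\|\hat b\|_2\le\|z\|_\infty$. Telescoping the powers yields
$$\|P_N(D)-P_N(D')\|_2\le N\|\hat b-\hat b'\|_2+N^2\|z\|_\infty\|\hat G-\hat G'\|_2.\qquad∎$$

### E. Proofs of Theorem 4.1 and Corollary 4.1

Part (a) of the theorem follows from Lemmas 4.2(i) and 4.3.

For part (b), we discretize the equation $w'=wL(1/w)$. The convergence of the series corresponds to Osgood's classical condition for a solution to leave zero. Put
$$a_i=\frac1{L(2^i)},\qquad c_i=\sum_{j=0}^i2^{j-i}a_j,\qquad A=\sum_{i\ge0}c_i=2\sum_{j\ge0}a_j.$$
By Cauchy condensation, $A<\infty$. Let $\theta_i=A^{-1}\sum_{j\ge i}c_j$, so that $\theta_0=1$ and $\theta_i\downarrow0$. Define $w(0)=0$ and $w(\theta_i)=2^{-i}$, and interpolate linearly.

On $(\theta_{i+1},\theta_i)$ we have $w'=2^{-i-1}A/c_i$. Given $k$, let $j=\lfloor\log_2k\rfloor$.

- If $i\le j$, then $c_i\ge a_i\ge1/L(k)$ and $w\ge2^{-i-1}$. Hence $w'\le AL(k)\,w$.
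- If $i>j$, then $c_i\ge2^{j-i}/L(k)$. Hence $w'\le AL(k)2^{-j-1}\le AL(k)/k$.

Thus $0\le w'\le AL(k)(w+1/k)$ almost everywhere, for every $k$. The case $k=1$ shows that $w$ is Lipschitz, and Lemma 4.4 gives the stated bound.

Finally, $P_N(\varnothing)=0$. For $x\notin\Delta$, the vector $P_N(\{x\})$ is a positive multiple of $z(x)\beta(x)$. So $P_N$ is nonconstant unless $z\equiv0$. ∎

For Corollary 4.1(a), we may assume that every $\Lambda_\infty(V,k)$ is finite. Choose $k_0$ with $\Lambda_\infty(V,k_0)>0$, and put $L(k)=\Lambda_\infty(V,\max\{k,k_0\})$. By the theorem and condensation, the nonincreasing sequence $1/L(2^j)$ is summable. Hence $j/L(2^j)\to0$, and monotonicity gives $L(k)/\log k\to\infty$.

For Corollary 4.1(b), uniform continuity gives (2) with $L\equiv1$. If the number of features were bounded along an infinite set of sizes, then $V$ would be pooled, and hence constant. ∎

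### F. Proof of Theorem 4.2

If the lower bound failed, Lemmas 4.2(ii) and 4.3 would make $V$ constant.

For sharpness, fix $\xi\in[0,1)$ and put
$$V_{q,\xi}(D)=\Big(\sum_{(s,t)\in D}(t-\xi)_+^q\Big)^{1/q}.$$
This map is nonconstant and pooled of degree $q$. By Minkowski's inequality it is 1-Lipschitz for $W_q$, and therefore for every $W_p$ with $p\le q$. For $p\ge q$, a matching between PDs in $\mathcal D_k$ has at most $2k$ costs. Hölder's inequality then gives
$$\Lambda_p(V_{q,\xi},k)\le(2k)^{1/q-1/p}.$$

Now let $w=1$ and $z=t$. The summands in (1) are piecewise polynomial in $t$ of degree at most six, so the lower bound applies with $q=6$. For $p\le6$, a lower bound of order $1$ holds for any nonconstant map.

Conversely, let $\xi$ be the largest knot below $1$. Then $B_h(t)=(t-\xi)_+^3/(1-\xi)^3$. Add the entries of $G$ whose two indices in the $t$ direction both equal $h$. Since $\sum_iB_i(s)=1$, the result is
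$$\sum_{(s,t)\in D}B_h(t)^2=\frac{V_{6,\xi}(D)^6}{(1-\xi)^6}.$$
Hence $V_{6,\xi}$ is a function of $G$, and it attains the stated orders. ∎
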